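\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\relu}[1]{\left(#1\right)_+}
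\newcommand{\pn}[1]{\|#1\|_{\mathrm{path}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{Feature Selection Beyond Two Layers:\\
Recovering Deep ReLU Networks via Convex Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex duality shows that regularized deep ReLU networks solve sparse
regression problems, which suggests that they select features. We prove that
they select the correct ones. Let the labels come from a fixed teacher of
arbitrary depth, built from nested parallel sub-networks, with a nearly
orthogonal first layer and a mild condition on its signs. Given $O(d)$ Gaussian
samples in dimension $d$, the teacher has the smallest path norm among the
interpolating networks of \emph{all} widths and depths, and every minimizer has
\emph{exactly} the teacher's first-layer features. For three-layer teachers and
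the regularized parallel architecture of Ergen and Pilanci, every optimal
sub-network copies one teacher sub-network up to $O(1/n)$, where $n$ is the
number of samples. The squared test error is then $O(n^{-3})$ regardless of
$d$, and this rate is tight. If such a teacher has a single sub-network,
ordinary weight decay on a fully connected network of any depth recovers it
exactly. Linear dependence on $d$ is optimal, and we show that the constant
must in general be exponential in the size of the teacher. The proofs rest on
one dual certificate that is feasible at every depth.
\end{abstract}

\section{Introduction}
Regularized deep networks often use far fewer distinct neurons than they are
given. Ergen and Pilanci \cite{ep21} offered an explanation. They showed that
training a sum of deep ReLU sub-networks is an $\ell_1$-regularized regression
over a dictionary of sub-networks, and on this basis they described such
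networks as feature selection methods. For the Lasso, this description is
justified by recovery theorems, which say that the optimum selects the true
features once there are enough samples. In this paper, we prove such a theorem
for deep networks.

\subsection{Related Work}
Two-layer ReLU networks with weight decay admit an exact convex formulation
\cite{pe20}. Strong duality extends to deep parallel architectures
\cite{ep21,ep23,wep23}, and the associated function spaces are studied in
\cite{nn26}. Optimal deep networks are known in closed form for special data,
such as whitened or rank-one data \cite{ep21b}. In general, the optimal
first-layer directions of a three-layer parallel network are determined by the
dual optimum \cite{kmp25}. However, the dual problem is NP-hard already for two
layers \cite{wp23}.

A second line of work asks whether a deep network is determined by the function
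it computes \cite{pl20,rk20,gm26}, or can be extracted with adaptively chosen
queries \cite{dg23}. On Gaussian inputs, a deep network of fixed size can be
learned approximately by a specialized algorithm \cite{ckm21}. These results do
not identify the optimum of a regularized training problem in which the student
is larger than the teacher.

\subsection{Our Contributions}
\begin{itemize}
\item We construct a dual certificate from pairs of samples. Its feasibility
for networks of all widths and depths reduces to one inequality on the unit
sphere of $\R^d$.
\item We prove that, with $O(d)$ Gaussian samples, a teacher of arbitrary depth
that satisfies Assumption~\ref{as:teacher} globally minimizes the path norm.
Every minimizer selects exactly its first-layer features
(Theorem~\ref{thm:main}).
\item For three-layer teachers, we describe every global minimizer of the
interpolation problem associated with \cite{ep21}, at every student depth, and
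obtain the tight test error $n^{-3}$ (Theorem~\ref{thm:three} and
Proposition~\ref{prop:split}). With one teacher sub-network, standard weight
decay gives zero test error (Corollary~\ref{cor:wd}).
\item We show that $d$ samples are necessary, and that some teachers with $N$
features require $e^{\Omega(N)}$ samples (Proposition~\ref{prop:lower}).
\end{itemize}

\subsection{Notation}
Vectors and matrices are bold, $[n]=\{1,\dots,n\}$, and
$\relu{t}=\max\{t,0\}$. We write $\|\cdot\|$ for the Euclidean or spectral norm
and $|\W|$ for the entrywise absolute value. The letters $C,c>0$ denote
constants that may change from line to line. They depend \emph{only on the
teacher's weights above its first layer}. In particular, they do not depend on
$n$, $d$, the teacher's first layer, or the size of the student.

\subsection{Overview of Our Results}
Let $\X\in\R^{n\times d}$ have rows $\x_i^T$. A \emph{network} $\theta$ of depth
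$L\ge2$ has weights $\W_l\in\R^{m_{l-1}\times m_l}$, with $m_0=d$ and $m_L=1$,
and output
\[
f_\theta(\X)=\relu{\relu{\X\W_1}\cdots\W_{L-1}}\W_L .
\]
The parallel architecture of \cite{ep21} is a sum of $K$ \emph{sub-networks} of
this form, each with $m_{L-1}=1$. It is itself a network, with block diagonal
intermediate weights. Its interpolation problem is
\begin{equation}\label{eq:primal}
\min_{\theta\in\Theta}\ \mathcal R(\theta):=\frac12\sum_{k=1}^K
\big(\|\W_{(L-1)k}\|_F^2+\|\W_{Lk}\|_F^2\big)
\quad\text{s.t.}\quad f_\theta(\X)=\y,
\end{equation}
where $\Theta=\{\theta:\|\W_{lk}\|_F\le1,\ l\in[L-2],\ k\in[K]\}$. We treat the
penalized version in Section~\ref{sec:noise}.

A \emph{path} $p$ picks one neuron in each hidden layer. Let $\w_p\in\R^d$ be
the weight vector of its first neuron, and let $\omega_p$ be the product of the
remaining weights along it. We define its \emph{path vector} and the path norm
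\cite{nts15} by
\[
\q_p:=\omega_p\w_p,\qquad \pn\theta:=\sum_p\|\q_p\|.
\]
If $\vec\nu$ lists the column norms of $\W_1$, then
$\pn\theta=\vec\nu^T|\W_2|\cdots|\W_L|\le\prod_l\|\W_l\|_F$. Applying this to
each sub-network gives
\begin{equation}\label{eq:chain}
\pn\theta\le\sum_{k=1}^K\prod_{l=1}^L\|\W_{lk}\|_F\le\mathcal R(\theta),
\qquad\theta\in\Theta .
\end{equation}

The dual of \eqref{eq:primal} derived as in \cite{ep21} is
\begin{equation}\label{eq:dual}
\max_{\vv}\ \vv^T\y\quad\text{s.t.}\quad
\max_{\|\W_l\|_F\le1}\big|\vv^T\relu{\relu{\X\W_1}\cdots\W_{L-1}}\big|\le1 .
\end{equation}
Its constraint ranges over all deep sub-networks. We control them through the
following elementary identity.\footnote{All proofs are in the supplementary
material.}

\begin{lemma}\label{lem:secant}
For every network and all $\x,\x'\in\R^d$, there are $D_p\in[0,1]$ such that
\[
f_\theta(\x)-f_\theta(\x')=\sum_pD_p\,\q_p^T(\x-\x')
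\le\sum_p\relu{\q_p^T(\x-\x')}.
\]
\end{lemma}

Geometrically, the gradients of a network lie in the zonotope
$\sum_p[\mathbf 0,\q_p]$, whose mean width is proportional to the path norm. We
show that random data force this zonotope to reach the boundary of the
teacher's zonotope in many directions. The cheapest way to do so is to use the
teacher's own generators.

\subsection{Prior Work \cite{whcp22,as21,ep21}}
The closest results concern one hidden layer. Wang, Hua, Cand\`es and Pilanci
\cite{whcp22} give isometry conditions under which two-layer networks recover
planted models exactly, and they prove phase transitions on random data.
Akiyama and Suzuki \cite{as21} show that a regularized two-layer student
identifies a two-layer teacher. Like these works, we use the dual certificate
method of sparse recovery \cite{cf14,dp15}. Their certificates only need to
control single neurons. To our knowledge, no finite-sample recovery theorem of
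this kind was known for a teacher with two nonlinear layers and a student of
unrestricted size.

From \cite{ep21} we take the architecture, the regularizer and the dual
\eqref{eq:dual}. We do not use its finite convex program, whose constraints
decouple across first-layer neurons, as noted in \cite{ep23}. Zonotopes have
been used before to enclose network gradients \cite{jd21} and to describe the
two-layer dual constraint \cite{wp23}. Our contribution is to show that such an
enclosure yields an exact certificate for deep networks on random samples.

\section{Teachers with Deep ReLU Sub-networks}
The samples $\x_1,\dots,\x_n$ are independent $\mathcal N(\mathbf 0,\I_d)$
vectors, and $y_i=f^*(\x_i)$. The teacher $f^*=f_{\theta^*}$ has depth at least
three. Its first layer is $\U=[\uu_1\ \cdots\ \uu_N]$, with unit columns.

\begin{assumption}\label{as:teacher}
(i) Every hidden neuron of the teacher has exactly one nonzero outgoing weight.
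(ii) $\|\U^T\U-\I_N\|\le1/100$.
(iii) Every neuron of the second hidden layer has at least five positive
incoming weights, and every later hidden neuron has at least one.
\end{assumption}

We make this assumption throughout. At depth three, (i) describes exactly the
parallel architecture of \cite{ep21}. At larger depths, it nests that
architecture inside itself. Independent random directions satisfy (ii) with
high probability once $d/N$ exceeds an absolute constant. In (iii), a later
neuron without a positive input would vanish identically. We discuss the
condition on the second layer in Remark~\ref{rem:five}.

By (i), the teacher has one nonzero path from each $\uu_j$. We denote its path
vector by $a_j\uu_j$, so that $\pn{\theta^*}=\sum_j|a_j|$. We call an ordered
pair $(\x,\x')$ \emph{tight} if the teacher attains the bound of
Lemma~\ref{lem:secant}, that is,
\begin{equation}\label{eq:tight}
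f^*(\x)-f^*(\x')=h(\x-\x'),\qquad\text{where}\quad
h(\vec\xi):=\sum_{j=1}^N\relu{a_j\uu_j^T\vec\xi}.
\end{equation}
Suppose that $(\x_{(r)},\x_{(r)}')$, $r\in[M]$, are disjoint tight pairs of
samples, with weights $\pi_r>0$. Let $\vv\in\R^n$ equal $\pi_r$ at $\x_{(r)}$,
$-\pi_r$ at $\x_{(r)}'$, and zero elsewhere. Define
\[
\varphi(\w):=\sum_{r=1}^M\pi_r\relu{\w^T(\x_{(r)}-\x_{(r)}')}.
\]
Lemma~\ref{lem:secant} and \eqref{eq:tight} give, for every network,
\begin{equation}\label{eq:weak}
\vv^Tf_\theta(\X)\le\sum_p\varphi(\q_p),\qquad
\vv^T\y=\sum_j\varphi(a_j\uu_j).
\end{equation}
Hence $\vv$ is feasible for \eqref{eq:dual}, at every depth, as soon as
$\varphi\le1$ on the unit sphere. The next result constructs such weights. We
write $\Delta(\w)$ for the distance from $\w/\|\w\|$ to
$\{\pm\uu_1,\dots,\pm\uu_N\}$, and set $\Delta(\mathbf 0)=0$.

\begin{proposition}\label{prop:cert}
Let $n\ge Cd$. On an event $\mathcal E$ of probability at least $1-Ce^{-cn}$,
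there are disjoint tight pairs of samples and weights $0<\pi_r\le C/n$ such
that
\[
\varphi(\pm\uu_j)=1\quad\forall j\in[N],\qquad
\varphi(\w)\le\|\w\|\big(1-c\,\Delta(\w)^2\big)\quad\forall\w\in\R^d .
\]
\end{proposition}

Complementary slackness then leads to our main result.

\begin{theorem}\label{thm:main}
Let $n\ge Cd$. On $\mathcal E$, the following hold for all networks $\theta$,
of any depth and any widths, that satisfy $f_\theta(\X)=\y$.
\begin{itemize}
\item[(a)] $\pn\theta\ge\pn{\theta^*}$.
\item[(b)] If equality holds, then for every path with $\q_p\ne\mathbf 0$, the
vector $\w_p$ is a positive multiple of some $\uu_j$, and $\q_p$ is a positive
multiple of $a_j\uu_j$. For each $j\in[N]$, these path vectors sum to
$a_j\uu_j$.
\end{itemize}
\end{theorem}

Thus a minimizer misses no feature and adds no feature, and each feature has
the correct sign and total weight. These statements are exact at finite $n$,
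and they remove the dimension from the test error.

\begin{corollary}\label{cor:predict}
Let $n\ge Cd$. With probability at least $1-Ce^{-c\sqrt n}$, all interpolating
networks of minimum path norm equal $f^*$ outside a common set of Gaussian
measure at most $Cn^{-1/(4N)}$.
\end{corollary}

\begin{remark}\label{rem:five}
Some condition like (iii) is necessary. Let $z_j=\uu_j^T\x$ and
$\lambda=\uu_1^T\uu_2\in(0,1)$. Then
\[
\relu{\relu{z_1}-\relu{z_2}}
=\relu{\relu{z_1-\lambda z_2}-(1-\lambda)\relu{z_2}-\lambda\relu{-z_2}},
\]
since both sides equal $\relu{\min\{z_1,z_1-z_2\}}$. The two path norms are $2$
and $1+\sqrt{1-\lambda^2}$. A teacher with one positive input can therefore be
suboptimal for every dataset.
\end{remark}

\section{Teachers with Three-layer ReLU Sub-networks}
For teachers of depth three, we also recover the second layer. Put
$\z=\U^T\x$ and write
\begin{equation}\label{eq:teacher3}
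f^*(\x)=\sum_{k=1}^{K^*}\alpha_k\relu{\bb_k^T\relu\z},\qquad\|\bb_k\|_1=1,
\end{equation}
where the supports $B_k$ of the vectors $\bb_k$ partition $[N]$. In this
section, we assume that every $\bb_k$ has a negative entry. Then no finite
two-layer network represents $f^*$. Indeed, if $b_{kj}>0$, the gradient of
$f^*$ jumps across only a part of the hyperplane $z_j=0$.

Consider \eqref{eq:primal} with any $L\ge3$, $K\ge K^*$ and
$m_1\ge\max_k|B_k|$. We realize the $k$th term of \eqref{eq:teacher3} with
first-layer columns $|b_{kj}|^{1/2}\uu_j$, one second-layer neuron with weights
$\sign(b_{kj})|b_{kj}|^{1/2}$, and a chain of unit weights. We then multiply the
last two layers by $|\alpha_k|^{1/2}$ and $\sign(\alpha_k)|\alpha_k|^{1/2}$.
This point is feasible and has $\mathcal R=\sum_k|\alpha_k|=\pn{\theta^*}$. We
identify it with the teacher.

\begin{theorem}\label{thm:three}
Let $n\ge Cd$ and $0<\eta\le c$. With probability at least $1-Ce^{-c\eta n}$,
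the teacher is a global minimizer of \eqref{eq:primal}, and every global
minimizer $\theta$ has the following properties.
\begin{itemize}
\item[(a)] Each sub-network of nonzero path norm computes
$\alpha\relu{\bb^T\relu\z}$ with $\|\bb\|_1=1$. For one $k\in[K^*]$, the vector
$\bb$ is supported on $B_k$, $\|\bb-\bb_k\|_1\le C\eta$, and
$\alpha\alpha_k>0$. The vectors $\alpha\bb$ belonging to the same $k$ sum to
$\alpha_k\bb_k$.
\item[(b)] For a new Gaussian input $\x$,
\[
\mathbb P_{\x}\big(f_\theta(\x)\ne f^*(\x)\big)\le C\eta,\qquad
\E_{\x}\big(f_\theta(\x)-f^*(\x)\big)^2\le C\eta^3 .
\]
\item[(c)] If $\theta$ uses only $K^*$ sub-networks, which is the fewest
possible, then $f_\theta=f^*$ on $\R^d$.
\end{itemize}
\end{theorem}

Taking $\eta$ of order $1/n$ gives test error $O(n^{-3})$. This rate cannot be
improved, because a spare sub-network can split a second-layer neuron at no
cost.

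\begin{proposition}\label{prop:split}
Let $K>K^*$ and $n\ge Cd$. With probability at least $1/2$, some global
minimizer of \eqref{eq:primal} satisfies
$\mathbb P_{\x}(f_\theta\ne f^*)\ge c/n$ and
$\E_{\x}(f_\theta-f^*)^2\ge c/n^3$.
\end{proposition}

\subsection{Standard Networks with Weight Decay}
Ergen and Pilanci \cite{ep21} conjecture that weight decay on all layers may be
the wrong regularizer for deep networks. For a teacher with one sub-network, it
is better suited to recovery than \eqref{eq:primal}, because it removes the
ambiguity of Proposition~\ref{prop:split}.

\begin{corollary}\label{cor:wd}
Let $K^*=1$ and $n\ge Cd$. On $\mathcal E$, for every fully connected
architecture with $L\ge3$ and $m_1\ge N$, the problem
\[
\min_\theta\ \sum_{l=1}^L\|\W_l\|_F^2\quad\text{s.t.}\quad f_\theta(\X)=\y
\]
has value $L|\alpha_1|^{2/L}$, and every global minimizer satisfies
$f_\theta=f^*$ on $\R^d$.
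\end{corollary}

\subsection{Noisy Labels}\label{sec:noise}
The certificate also bounds the spurious features of the penalized problem in
\cite{ep21}. For a noise vector $\e\in\R^n$, let $\Lambda$ be the left side of
the constraint in \eqref{eq:dual}, evaluated at $\vv=\e$.

\begin{proposition}\label{prop:noise}
On $\mathcal E$, for every $\e$ and every $\beta>2\Lambda$, each minimizer of
$\frac12\|f_\theta(\X)-\y-\e\|^2+\beta\mathcal R(\theta)$ over $\Theta$
satisfies
\[
\sum_p\|\q_p\|\,\Delta(\q_p)^2\le C\Big(\frac\Lambda\beta+\frac\beta n\Big).
\]
\end{proposition}

\subsection{Sample Complexity}
Our sample size is linear in $d$, but our proof gives a constant that is at
least exponential in $N$. Both kinds of growth are unavoidable for
\eqref{eq:primal} and for the path norm.

\begin{proposition}\label{prop:lower}
(a) If $n<d$, then almost surely the teacher does not minimize
\eqref{eq:primal}.

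(b) Let $N=3k$ with $k\ge3$, let $\U^T\U=\I_N$, and let
\[
f^*(\x)=\Big(\sum_{j\le2k}\relu{z_j}-\sum_{j>2k}\relu{z_j}\Big)_+ .
\]
If $n\le e^{N/200}$ and $K\ge n+1$, then with probability at least
$1-3e^{-N/300}$ the teacher does not minimize \eqref{eq:primal}.
\end{proposition}

Part (b) is an effect of depth. Until the samples are dense enough, second-layer
neurons can correct individual predictions at no cost in norm.

\section{Concluding Remarks}
We proved that globally optimal deep ReLU networks select exactly the features
of a deep teacher from a number of samples linear in the dimension. The
guarantee does not deteriorate with the width, the depth or the number of
sub-networks of the student.

\medskip\noindent\textbf{Limitations:}
\begin{itemize}
\item We treat Gaussian inputs, networks without biases, and teachers whose
sub-networks do not share features. We have not optimized the numbers five and
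$1/100$, or the dependence of $C$ on the teacher.
\item For teachers with more than three layers, our results concern the path
norm. The Frobenius constraints in \eqref{eq:primal} may prefer another
network.
\item Exact recovery under standard weight decay remains open for $K^*\ge2$.
\item Our results are theoretical and describe global minimizers. We do not
show that gradient descent finds them.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{as21} S.~Akiyama and T.~Suzuki. On learnability via gradient method
for two-layer ReLU neural networks in teacher-student setting. ICML, 2021.
\bibitem{cf14} E.~Cand\`es and C.~Fernandez-Granda. Towards a mathematical
theory of super-resolution. \emph{Comm. Pure Appl. Math.}, 2014.
\bibitem{ckm21} S.~Chen, A.~Klivans and R.~Meka. Learning deep ReLU networks is
fixed-parameter tractable. FOCS, 2021.
\bibitem{dg23} A.~Daniely and E.~Granot. An exact poly-time membership-queries
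algorithm for extracting a three-layer ReLU network. arXiv:2105.09673.
\bibitem{dp15} V.~Duval and G.~Peyr\'e. Exact support recovery for sparse spikes
deconvolution. \emph{Found. Comput. Math.}, 2015.
\bibitem{ep21} T.~Ergen and M.~Pilanci. Global optimality beyond two layers:
Training deep ReLU networks via convex programs. ICML, 2021. arXiv:2110.05518.
\bibitem{ep21b} T.~Ergen and M.~Pilanci. Revealing the structure of deep neural
networks via convex duality. ICML, 2021.
\bibitem{ep23} T.~Ergen and M.~Pilanci. Path regularization: A convexity and
sparsity inducing regularization for parallel ReLU networks. NeurIPS, 2023.
\bibitem{gm26} M.~Grillo and G.~Mont\'ufar. Most ReLU networks admit
identifiable parameters. arXiv:2605.03601.
\bibitem{jd21} M.~Jordan and A.~Dimakis. Provable Lipschitz certification for
generative models. ICML, 2021.
\bibitem{kmp25} S.~Kim, A.~Mishkin and M.~Pilanci. Exploring the loss landscape
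of regularized neural networks via convex duality. arXiv:2411.07729.
\bibitem{k79} J.-L.~Krivine. Constantes de Grothendieck et fonctions de type
positif sur les sph\`eres. \emph{Adv. Math.}, 1979.
\bibitem{nn26} J.~Nakhleh and R.~Nowak. Deep neural variation spaces: A unifying
perspective on depth and complexity. arXiv:2607.05546.
\bibitem{nts15} B.~Neyshabur, R.~Tomioka and N.~Srebro. Norm-based capacity
control in neural networks. COLT, 2015.
\bibitem{pl20} M.~Phuong and C.~Lampert. Functional vs.\ parametric equivalence
of ReLU networks. ICLR, 2020.
\bibitem{pe20} M.~Pilanci and T.~Ergen. Neural networks are convex regularizers:
Exact polynomial-time convex optimization formulations for two-layer networks.
ICML, 2020.
\bibitem{rk20} D.~Rolnick and K.~Kording. Reverse-engineering deep ReLU
networks. ICML, 2020.
\bibitem{v18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
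University Press, 2018.
\bibitem{wep23} Y.~Wang, T.~Ergen and M.~Pilanci. Parallel deep neural networks
have zero duality gap. ICLR, 2023.
\bibitem{whcp22} Y.~Wang, Y.~Hua, E.~Cand\`es and M.~Pilanci. Overparameterized
ReLU neural networks learn the simplest models: Neural isometry and exact
recovery. arXiv:2209.15265.
\bibitem{wp23} Y.~Wang and M.~Pilanci. Polynomial-time solutions for ReLU
network training: A complexity classification via Max-Cut and zonotopes.
arXiv:2311.10972.
\end{thebibliography}

\appendix
\section{Supplementary Material}
Throughout, $s_j=\sign(a_j)$, $\tilde\uu_j=s_j\uu_j$,
$\tilde\U=[\tilde\uu_1\ \cdots\ \tilde\uu_N]$ and $\G=\tilde\U^T\tilde\U$. The
matrix $\G$ has unit diagonal and $\|\G-\I\|\le1/100$. We write $\z=\U^T\x$ and
$\z'=\U^T\x'$.

\subsection{Proof of Lemma \ref{lem:secant}}
Suppose that a neuron has preactivations $t$ and $t'$ at the two inputs. Define
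its \emph{slope} as $(\relu t-\relu{t'})/(t-t')$ if $t\ne t'$, and as
$\mathbf 1[t>0]$ otherwise. The slope lies in $[0,1]$, and the change in the
neuron's output is its slope times $t-t'$. Expanding layer by layer gives the
identity, where $D_p$ is the product of the slopes along $p$. \qed

We will use that slope one forces $t,t'\ge0$, and slope zero forces $t,t'\le0$.

\subsection{Three auxiliary lemmas}
For each second-layer neuron of the teacher, fix a \emph{designated set} of five
inputs with positive weights. These sets are disjoint. We call
$\vec\eps\in\{\pm1\}^N$ \emph{admissible} if it is nonconstant on every
designated set.

\begin{lemma}\label{lem:on}
There is $\vec\rho\in[8,\infty)^N$, depending only on the teacher's upper
weights, with the following property. If $\vec\eps$ is admissible and
$|z_j-\eps_j\rho_j|\le4$ for all $j$, then every hidden teacher neuron above the
first layer has positive preactivation. In particular,
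$f^*(\x)=\sum_{j:\eps_j=1}a_jz_j$.
\end{lemma}
\begin{proof}
We find a positive $\vec\rho$ for which the conclusion holds whenever the $j$th
first-layer output lies in $[\rho_j/2,2\rho_j]$ for $\eps_j=1$ and is zero for
$\eps_j=-1$. We argue by induction on subtrees. By homogeneity, the property of
a subtree is preserved when all its $\rho_j$ are multiplied by the same positive
number.

For a second-layer neuron, take $\rho_j$ large on its designated set and equal
to one on its other inputs. At least one designated input is active, so the
preactivation is positive. For a later neuron, the output of each child lies in
a compact subset of $(0,\infty)$. The subtrees of the children are disjoint, so
we can scale up one child with a positive weight until it outweighs the others.
Finally, scale $\vec\rho$ so that $\min_j\rho_j\ge8$.
\end{proof}

\begin{lemma}\label{lem:signs}
There is a random admissible vector $\vec\eps$ with $\E\vec\eps=\mathbf 0$ and
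$\E\vec\eps\vec\eps^T=\G$ that takes each admissible value with probability at
least $50^{-N}/2$.
\end{lemma}
\begin{proof}
Let $\mathbf H=\G-\I$. Attach four dummy indices to each index outside the
designated sets, and extend $\mathbf H$ by zeros. The indices now form at most
$N$ blocks of size five. We construct signs that are nonconstant on every block.

We use two kinds of laws on one block, both invariant under a global sign
change. Under $P_0$, the absolute value of the sum of the signs is $1$ or $3$
with equal probability, and the pattern is uniform given this value. The sum has
second moment five, so by exchangeability the signs are uncorrelated. Each
nonconstant pattern has probability at least $1/40$. Under $P_{jk}^\pm$, the four
signs other than $\eps_j$ are uniform subject to having product $-1$, and
$\eps_j=\pm\eps_k$. The pattern is nonconstant, and its only nonzero correlation
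is $\E\eps_j\eps_k=\pm1$.

\emph{Correlations within blocks.} Let $Q_1$ make the blocks independent. In each
block, use $P_{jk}^{\sign H_{jk}}$ with probability $2|H_{jk}|$ for each of the
ten pairs $j<k$. Use $P_0$ with the remaining probability, which is at least
$4/5$. The correlations are $2H_{jk}$ within blocks and zero across blocks. Each
admissible value has probability at least $50^{-N}$.

\emph{Correlations across blocks.} To define $Q_2$, choose one leader in each
block, uniformly and independently. Let $\mathbf H'$ be $50$ times the principal
submatrix of $\mathbf H$ on the leaders, so that $\|\mathbf H'\|\le1/2$. We use
Krivine's device \cite{k79}. The spectral norm is submultiplicative for
entrywise products, so the entrywise sine satisfies
$\|\sin(\pi\mathbf H'/2)\|\le\sinh(\pi/4)<1$. Hence
$\I+\sin(\pi\mathbf H'/2)$ is a correlation matrix. Give the leaders the signs
of a centered Gaussian vector with this covariance. Two standard Gaussians with
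correlation $t$ have signs with correlation $(2/\pi)\arcsin t$, so the leaders
have correlations $\mathbf H'$.

Complete the blocks independently, using $P_0$ conditioned on the sign of the
leader. Each block then has law $P_0$, and every other sign in a block has
conditional mean zero. Thus the correlations are zero within blocks and
$50H_{jk}/25=2H_{jk}$ across blocks. The mixture $(Q_1+Q_2)/2$ has the required
properties.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $\mathbf Y_1,\dots,\mathbf Y_M\in\R^D$ be i.i.d., and let $\e^T\mathbf Y_1$
have sub-Gaussian norm at most $B$ for every unit vector $\e$. Let $\psi\ge0$ be
$1$-Lipschitz with $\psi(0)=0$, let $q\in\{1,2\}$, and let $\delta>0$. There is
$C'$, depending only on $B$ and $\delta$, such that if $M\ge C'D$, then with
probability at least $1-4e^{-M/C'}$,
\[
\sup_{\|\e\|=1}\Big|\frac1M\sum_r\psi(\e^T\mathbf Y_r)^q
-\E\,\psi(\e^T\mathbf Y_1)^q\Big|\le\delta .
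\]
\end{lemma}
\begin{proof}
This is the usual net argument \cite[Chapters 2 and 4]{v18}. Bernstein's
inequality on a $1/4$-net bounds $\|M^{-1}\sum_r\mathbf Y_r\mathbf Y_r^T\|$ by
an absolute multiple of $B^2$. On this event, Cauchy--Schwarz shows that both
terms in the display are Lipschitz in $\e$, with a constant depending only on
$B$. It therefore suffices to have accuracy $\delta/2$ on a net of size
$\exp(O_{B,\delta}(D))$. The summands are sub-exponential, so Bernstein's
inequality and a union bound give the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cert}}
\paragraph{Step 1: a distribution of tight pairs.}
Let $\tau\in(0,1/2]$ be a constant to be fixed in Step~2. Draw $\vec\eps$ from
Lemma~\ref{lem:signs}, and draw $\vec\zeta,\vec\zeta'$ independently and
uniformly from $[-1,1]^N$. Define the components of $\x$ and $\x'$ in the range
of $\U$ by
\[
z_j'=\eps_j\rho_j+\zeta_j',\qquad z_j=z_j'+2s_j(\eps_j+\tau\zeta_j).
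\]
Let their components in the orthogonal complement be independent standard
Gaussians. Lemma~\ref{lem:on} applies at both points, and $a_j(z_j-z_j')$ has
sign $\eps_j$. Hence $(\x,\x')$ is tight.

Put $\vec\xi=(\x-\x')/2$. Then $\tilde\uu_j^T\vec\xi=\eps_j+\tau\zeta_j$, and the
orthogonal component of $\vec\xi$ is an independent centered Gaussian with
covariance $\I/2$. Therefore
\begin{equation}\label{eq:moments}
\E\vec\xi=\mathbf 0,\qquad\E\,\eps_j\vec\xi=\tilde\uu_j .
\end{equation}
For the second identity, both sides lie in the range of $\U$ and have inner
product $G_{jk}$ with each $\tilde\uu_k$. The component of $\vec\xi$ in the range
of $\U$ has norm at most $2\sqrt N$. So $\e^T\vec\xi$ has sub-Gaussian norm at
most $C$ for every unit $\e$, uniformly in $\tau$ and $d$. We fix $T\ge1$,
depending only on $N$, such that
\begin{equation}\label{eq:tail}
\sup_{\|\e\|=1}\E\relu{|\e^T\vec\xi|-T}^2\le\frac1{32},
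\end{equation}
and we put $t_0=1/(4T)$.

\paragraph{Step 2: a gap away from the features.}
Let $\w$ be a unit vector with $\Delta(\w)\ge t_0$. Write
$\w=\tilde\U\vec\mu+\w_\perp$, where $\w_\perp$ is orthogonal to the range of
$\U$, and let $\lambda=\|\w_\perp\|$. Then
\begin{equation}\label{eq:compact}
\vec\mu^T\G\vec\mu+\lambda^2=1,\qquad\|\G\vec\mu\|_\infty\le1-t_0^2/2 .
\end{equation}
In distribution, $\w^T\vec\xi=Y+\tau\vec\mu^T\vec\zeta$, where
$Y=\vec\mu^T\vec\eps+\lambda g/\sqrt2$ and $g$ is an independent standard
Gaussian. Since $\E Y^2\le1$, Lemma~\ref{lem:signs} gives
\[
(\E|Y|)^2\le1-\Var|Y|\le1-c\,V(\vec\mu,\lambda),
\]
where $V$ is the variance of $|Y|$ when $\vec\eps$ is uniform on the admissible
vectors.

The function $V$ is continuous. Suppose that it vanishes. Then $\lambda=0$ and
$(\vec\mu^T\vec\eps)^2$ is constant on the admissible vectors. For any $j\ne k$,
we can fix the other signs so that all four values of $(\eps_j,\eps_k)$ are
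admissible. Taking the mixed difference in these two signs gives
$\mu_j\mu_k=0$. So $\vec\mu$ has at most one nonzero entry, which contradicts
\eqref{eq:compact}.

The triples $(\G,\vec\mu,\lambda)$ under consideration form a compact set that
does not depend on $d$ or $\tau$. Hence $\E|Y|\le1-5\gamma$ for a constant
$\gamma\in(0,1/10]$. We now fix $\tau=\gamma$. Since
$\E|\vec\mu^T\vec\zeta|\le\|\vec\mu\|/\sqrt3\le1$, we obtain
\begin{equation}\label{eq:far}
\E|\w^T\vec\xi|\le1-4\gamma\qquad
\text{whenever }\|\w\|=1\text{ and }\Delta(\w)\ge t_0 .
\end{equation}

\paragraph{Step 3: finding the pairs in the data.}
The law of $(\z,\z')$ in Step~1 has a bounded density with bounded support. Its
likelihood ratio with respect to the law of $(\U^T\x_{2i-1},\U^T\x_{2i})$ is
therefore at most a constant $C_0$. Keep each pair $(\x_{2i-1},\x_{2i})$
independently, with probability equal to this ratio divided by $C_0$. The
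decision does not involve the orthogonal components. Given the set of kept
indices, the kept pairs are thus i.i.d.\ with the law of Step~1. Their number
$M$ is at least $cn$ with probability at least $1-e^{-cn}$. We write
$\vec\xi_r$ for their half differences and $\vec\eps_r$ for their sign vectors.
This extra randomness serves only to prove that suitable pairs exist.

\paragraph{Step 4: matching the moments exactly.}
Let $\mathbf A=(\vec\xi,\eps_1\vec\xi,\dots,\eps_N\vec\xi)\in\R^{(N+1)d}$, and
define $\mathbf A_r$ likewise. Given $\vec\eps$, the covariance of $\vec\xi$ is
at least $(\tau^2/4)\I_d$. The second moment matrix of $(1,\vec\eps)$ is at
least $0.99\,\I$. Hence $\E(\e^T\mathbf A)^2\ge\tau^2/5$ for every unit $\e$.
Also, $\e^T\mathbf A$ has sub-Gaussian norm at most $C$. H\"older's inequality,
in the form $\E|Z|\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}$, now gives
$\E|\e^T\mathbf A|\ge2\kappa$ for a constant $\kappa>0$.

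Apply Lemma~\ref{lem:conc} with $\psi(t)=|t|$, $\relu t$ and $\relu{|t|-T}$. If
$n\ge Cd$, then with probability at least $1-Ce^{-cn}$, the following hold for
all unit vectors $\e$ of the appropriate dimension:
\begin{align}
\frac1M\sum_r|\e^T\mathbf A_r|&\ge\kappa,&
\Big\|\frac1M\sum_r\mathbf A_r-\E\mathbf A\Big\|&\le\gamma\kappa,
\label{eq:c1}\\
\frac1M\sum_r|\e^T\vec\xi_r|&\le\E|\e^T\vec\xi|+\gamma,&
\frac1M\sum_r\relu{|\e^T\vec\xi_r|-T}^2&\le\frac1{16}.
\label{eq:c2}
\end{align}
Let $\mathcal E$ be the event that the data contain $M\ge cn$ disjoint pairs of
the form in Step~1 that satisfy \eqref{eq:c1} and \eqref{eq:c2}.

The convex set $\{M^{-1}\sum_r\delta_r\mathbf A_r:|\delta_r|\le\gamma\}$ has
support function $\gamma M^{-1}\sum_r|\e^T\mathbf A_r|$. By \eqref{eq:c1}, it
contains the centered ball of radius $\gamma\kappa$, and hence the point
$\E\mathbf A-M^{-1}\sum_r\mathbf A_r$. Choose the corresponding $\delta_r$ and
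set $\pi_r=(1+\delta_r)/M$. Then $0<\pi_r\le2/M$, and \eqref{eq:moments} gives
\begin{equation}\label{eq:exact}
\sum_r\pi_r\vec\xi_r=\mathbf 0,\qquad
\sum_r\pi_r\eps_{rj}\vec\xi_r=\tilde\uu_j\quad\forall j\in[N].
\end{equation}

\paragraph{Step 5: verifying the certificate.}
The first identity in \eqref{eq:exact} gives
$\varphi(\w)=\sum_r\pi_r|\w^T\vec\xi_r|$, so $\varphi$ is even. Since
$\eps_{rj}\tilde\uu_j^T\vec\xi_r\ge1/2$, the second gives $\varphi(\pm\uu_j)=1$.

Let $\|\w\|=1$. If $\Delta(\w)\ge t_0$, then \eqref{eq:far}, \eqref{eq:c2} and
$\Delta(\w)^2\le2$ give
\[
\varphi(\w)\le(1+\gamma)(1-3\gamma)\le1-\gamma\Delta(\w)^2 .
\]
Otherwise, up to sign, $\w=\tilde\uu_j+t\e$ with $\|\e\|=1$ and
$t=\Delta(\w)<t_0$. Using $\relu{u-1/2}\le\relu{u-1/4}^2$ and $tT\le1/4$, we get
\[
|\w^T\vec\xi_r|-\eps_{rj}\w^T\vec\xi_r
=2\relu{-\eps_{rj}\w^T\vec\xi_r}
\le2\relu{t|\e^T\vec\xi_r|-\tfrac12}
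\le2t^2\relu{|\e^T\vec\xi_r|-T}^2 .
\]
Multiply by $\pi_r\le2/M$ and sum over $r$. By \eqref{eq:c2} and
\eqref{eq:exact},
\[
\varphi(\w)\le\w^T\tilde\uu_j+t^2/4=1-t^2/4 .
\]
Positive homogeneity extends both bounds to all $\w$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
For an interpolating network, \eqref{eq:weak} and Proposition~\ref{prop:cert}
give
\[
\pn{\theta^*}=\vv^T\y=\vv^Tf_\theta(\X)\le\sum_p\varphi(\q_p)
\le\pn\theta-c\sum_p\|\q_p\|\Delta(\q_p)^2 .
\]
This proves (a). Suppose that equality holds in (a). Then every nonzero $\q_p$ is
a multiple of some $\tilde\uu_j$. Since all $\pi_r$ are positive, the bound of
Lemma~\ref{lem:secant} is attained on each certificate pair, path by path.

Let $m_j^+$ and $m_j^-$ be the total norms of the path vectors in the directions
$\tilde\uu_j$ and $-\tilde\uu_j$. Comparing the student and the teacher on pair
$r$ gives
\[
\sum_j(m_j^+-|a_j|)\relu{\tilde\uu_j^T\vec\xi_r}
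+\sum_jm_j^-\relu{-\tilde\uu_j^T\vec\xi_r}=0 .
\]
We have
$2\relu{\pm\tilde\uu_j^T\vec\xi_r}=(\eps_{rj}\pm1)\tilde\uu_j^T\vec\xi_r$. Thus
every $\mathbf A_r$ is orthogonal to the vector with blocks
\[
\sum_j(m_j^+-|a_j|-m_j^-)\tilde\uu_j\qquad\text{and}\qquad
(m_j^+-|a_j|+m_j^-)\tilde\uu_j,\quad j\in[N].
\]
By \eqref{eq:c1}, the $\mathbf A_r$ span $\R^{(N+1)d}$, so all these blocks
vanish. The $\tilde\uu_j$ are linearly independent, and therefore $m_j^-=0$ and
$m_j^+=|a_j|$.

It remains to determine the sign of $\w_p$ when $\q_p$ is a positive multiple of
$\tilde\uu_j$. By \eqref{eq:exact}, some pair has $\eps_{rj}=1$. On this pair
$\q_p^T\vec\xi_r>0$, so $D_p=1$ and the first neuron of $p$ has slope one. Both
points of the pair have $z_j>0$. Hence $\w_p$ is a positive multiple of $\uu_j$.
\qed

\subsection{Proof of Corollary \ref{cor:predict}}
Work on $\mathcal E$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:secant}, every
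minimizer $f$, including $f^*$, satisfies $f(\x)-f(\x')\le h(\x-\x')$ everywhere.
Let $(\x,\x')$ be a tight pair of samples. Suppose that each coordinate of
$\z^\circ=\U^T\x^\circ$ lies between the corresponding coordinates of $\z$ and
$\z'$. Then
\[
h(\x-\x^\circ)+h(\x^\circ-\x')=h(\x-\x')=f(\x)-f(\x').
\]
The bounds on $f(\x)-f(\x^\circ)$ and $f(\x^\circ)-f(\x')$ must both be attained.
So $f(\x^\circ)=f^*(\x')+h(\x^\circ-\x')$ for every minimizer, and hence
$f(\x^\circ)=f^*(\x^\circ)$.

Partition $\R^N$ into a grid of cubes of side $\delta=n^{-1/(4N)}$, and let
$B^2=(\log n)/4$. The density of $\z$ is at least $ce^{-\|\z\|^2}$. Each cube
inside the centered ball of radius $B$ thus has probability at least
$cn^{-1/2}$, and there are at most $C\sqrt n$ such cubes. With probability at
least $1-Ce^{-c\sqrt n}$, all of them contain a sample.

As a function of $\z$, the teacher is linear on each cell of a fixed finite
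hyperplane arrangement. On each cell it equals $\sum_{j\in J}a_jz_j$ for some
$J\subseteq[N]$. Let $\|\z^\circ\|\le B-2\sqrt N\delta$, and let $\z^\circ$ be
farther than $2\sqrt N\delta$ from the hyperplanes. The $3^N$ cubes around
$\z^\circ$ then lie in the ball and in one cell. Choose a sample $\x$ from the
corner cube on which $a_j(z_j-z_j^\circ)$ is positive for $j\in J$ and negative
for $j\notin J$. Choose $\x'$ from the opposite corner cube. This pair is tight
and encloses $\z^\circ$. The remaining points have probability at most
$C\delta+Ce^{-B^2/4}\le C\delta$, since $N\ge5$. \qed

\subsection{Reduction of deep students to three layers}
\begin{lemma}\label{lem:reduce}
On $\mathcal E$, let $\theta$ be as in Theorem~\ref{thm:main}(b), with depth at
least three. Let $F$ be either the whole network or one of its parallel
sub-networks. Suppose that the path norm of $F$ is positive and equals the
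product of its Frobenius norms. Put $g(\x)=\sum_p\omega_p\relu{\w_p^T\x}$, where
the sum is over the paths of $F$. Then $F=\relu g$ or $F=-\relu{-g}$.
\end{lemma}
\begin{proof}
By homogeneity, we may normalize each layer of $F$ to unit Frobenius norm. Let
$\vec\nu_1$ list the column norms of $\W_1$, and let
$\vec\nu_l=|\W_l|^T\vec\nu_{l-1}$. The norms $\|\vec\nu_l\|$ are nonincreasing.
They start at one and end at the path norm, which is one. Equality in
Cauchy--Schwarz then gives $|\W_l|=\vec\nu_{l-1}\vec\nu_l^T$ for $l\ge2$.

Delete the neurons with $\nu_{li}=0$, all of whose weights vanish. Consecutive
layers are now fully connected. By Theorem~\ref{thm:main}(b), all paths from a
given first-layer neuron have the same sign. Consequently, all paths from any
given hidden neuron to the output have the same sign. Attach these signs to
$\vec\nu_l$ to obtain $\tilde{\vec\nu}_l$, with $\tilde\nu_L=1$. Then
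$\W_l=\tilde{\vec\nu}_{l-1}\tilde{\vec\nu}_l^T$ for $l\ge2$, and the second layer
has preactivation $g(\x)\tilde{\vec\nu}_2$.

Thus $F$ is a network with the scalar input $g$. Its paths have positive weights
that sum to one, and no path is active for both signs of $g$. Hence
\[
F=\lambda_+\relu g-\lambda_-\relu{-g},\qquad
\lambda_\pm\ge0,\quad\lambda_++\lambda_-\le1 .
\]
Take a feature $j$ used by $F$ and a certificate pair $(\x,\x')$ with
$\eps_{rj}=1$. Lemma~\ref{lem:secant} is attained path by path on this pair, so
$F(\x)-F(\x')=g(\x)-g(\x')>0$. This forces $\max\{\lambda_+,\lambda_-\}=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:three}}
Work on $\mathcal E$. By \eqref{eq:chain} and Theorem~\ref{thm:main}(a), the
teacher is optimal, and every minimizer has minimum path norm and attains
equality throughout \eqref{eq:chain}. By Lemma~\ref{lem:reduce} and
Theorem~\ref{thm:main}(b), each sub-network of nonzero path norm computes
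$\alpha\relu{\bb^T\relu\z}$ with $\|\bb\|_1=1$, where
\begin{equation}\label{eq:mass}
s_j\,\alpha b_j\ge0,\qquad\sum_{\text{sub-networks}}\alpha b_j=a_j
\qquad\forall j\in[N].
\end{equation}

Consider a tight pair of samples with $\z,\z'>\mathbf 0$ and $z_j\ne z_j'$ for
all $j$, and let $J=\{j:a_j(z_j-z_j')>0\}$. If $D$ denotes the slope of the outer
ReLU of a sub-network, then
\[
\sum_{\text{sub-networks}}D\sum_j\alpha b_j(z_j-z_j')
=\sum_{j\in J}a_j(z_j-z_j').
\]
In view of \eqref{eq:mass}, this equality forces
\begin{equation}\label{eq:gate}
D=1\ \text{ if }b_j\ne0\text{ for some }j\in J,\qquad
D=0\ \text{ if }b_j\ne0\text{ for some }j\notin J .
\end{equation}

\paragraph{Step 1: each sub-network uses one block.}
Fix $k$. Every $\bb_l$ has entries of both signs, and their supports are
disjoint. So there is $\z^\circ>\mathbf 0$ with $\bb_k^T\z^\circ=0$ and
$\bb_l^T\z^\circ>0$ for $l\ne k$. Choose $\delta>0$ such that the strict
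inequalities persist on the $\ell_\infty$ ball of radius $4\delta$ around
$\z^\circ$. Let $\vec\sigma^+=\sign(\alpha_k)(s_1,\dots,s_N)$, and obtain
$\vec\sigma^-$ from it by negating the coordinates in $B_k$. Then
$\bb_k^T\vec\sigma^\pm=\pm1$. Let $S_0$ and $S_\pm$ be the $\ell_\infty$ balls of
radius $\delta$ around $\z^\circ$ and $\z^\circ+3\delta\vec\sigma^\pm$. On
$S_\pm$ we have $\pm\bb_k^T\z\ge2\delta$.

A point of $S_\pm$ minus a point of $S_0$ has sign vector $\vec\sigma^\pm$. The
teacher equals $\sum_ja_jz_j$ at those points of the three balls where
$\bb_k^T\z\ge0$, and $\sum_{j\notin B_k}a_jz_j$ at the others. So, in a suitable
order:
\begin{itemize}
\item a point of $S_0$ with $\bb_k^T\z>0$ and a point of $S_+$ form a tight pair
with $J=[N]$;
\item a point of $S_0$ with $\bb_k^T\z<0$ and a point of $S_-$ form a tight pair
with $J=[N]\setminus B_k$.
\end{itemize}
With probability at least $1-Ce^{-cn}$, there are samples in $S_+$, in $S_-$, and
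in both halves of $S_0$. Consider a sub-network whose vector $\bb$ has a nonzero
entry in $B_k$. By \eqref{eq:gate}, a pair of the second kind shows that $\bb$ is
supported on $B_k$. The two kinds together show that
\begin{equation}\label{eq:agree}
(\bb^T\z)(\bb_k^T\z)\ge0\qquad\text{for every sample in }S_0\cup S_+ .
\end{equation}

\paragraph{Step 2: the second-layer weights.}
Let $\hat\bb$ and $\hat\bb_k$ be the Euclidean normalizations of $\bb$ and
$\bb_k$, and let $H=\bb_k^\perp$. Choose a basis
$\mathbf p_1,\dots,\mathbf p_{N-1}$ of $H$ in the interior of $S_0$. For a small
constant $c_0$, every unit $\e\in H$ satisfies
$\max_i|\e^T\mathbf p_i|\ge2c_0$. After decreasing $c_0$, the $2(N-1)$ cylinders
\[
\{\mathbf p+t\hat\bb_k:\ \mathbf p\in H,\ \|\mathbf p-\mathbf p_i\|\le c_0,\
0<\pm t\le\eta\}
\]
lie in $S_0$ whenever $\eta\le c_0$. Each has probability at least $c\eta$. So
all of them contain samples with probability at least $1-Ce^{-c\eta n}$.

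Write $\hat\bb=\lambda\hat\bb_k+\mu\e$ with $\mu\ge0$ and a unit $\e\in H$. Pick
$i$ with $|\e^T\mathbf p_i|\ge2c_0$. Take a sample $\z=\mathbf p+t\hat\bb_k$ from
the cylinder over $\mathbf p_i$ in which $t$ and $\e^T\mathbf p_i$ have opposite
signs. If $\mu c_0>\eta$, then $\hat\bb^T\z=\lambda t+\mu\e^T\mathbf p$ has sign
opposite to $t=\hat\bb_k^T\z$, contrary to \eqref{eq:agree}. Therefore $\hat\bb$
is within $C\eta$ of $\hat\bb_k$ or of $-\hat\bb_k$. For $\eta\le c$, a sample in
$S_+$ excludes the second case. Hence $\|\bb-\bb_k\|_1\le C\eta$.

For $\eta\le c$, the vectors $\bb$ and $\bb_k$ have the same signs. Then
\eqref{eq:mass} gives $\alpha\alpha_k>0$, $\sum\alpha\bb=\alpha_k\bb_k$ and
$\sum\alpha=\alpha_k$, where the sums run over the sub-networks belonging to $k$.
A union bound over $k$ proves (a). Each $k$ needs at least one sub-network. If it
has exactly one, then $(\alpha,\bb)=(\alpha_k,\bb_k)$, which proves (c).

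\paragraph{Step 3: the test error.}
By (a), $|f_\theta(\x)-f^*(\x)|\le C\eta\|\z\|$ everywhere. The sub-networks
belonging to $k$ sum exactly to the $k$th teacher term if $\relu\z$ vanishes on
$B_k$. The same holds if $|\bb_k^T\relu\z|>C\eta\|\z\|$, because their
preactivations then have the same sign as that of the teacher. Thus
$f_\theta(\x)\ne f^*(\x)$ implies $|\ell(\z)|\le C\eta\|\z\|$ for one of finitely
many fixed nonzero linear forms $\ell$. The union of these cones has probability
at most $C\eta$. The radius and the direction of a standard Gaussian are
independent, so the union also contributes at most $C\eta$ to $\E\|\z\|^2$. This
proves (b). \qed

\subsection{Proof of Proposition \ref{prop:split}}
Let $g=\bb_1^T\relu\z$, $j\in B_1$ and $0<\eta<|b_{1j}|$. Replace the first
teacher term by the two sub-networks
\[
\frac{\alpha_1}2\relu{g+\eta\relu{z_j}}+\frac{\alpha_1}2\relu{g-\eta\relu{z_j}}.
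\]
With the scaling described before Theorem~\ref{thm:three}, the objective
$\mathcal R$ is unchanged. The output changes by
$\frac{\alpha_1}2\relu{\eta\relu{z_j}-|g|}$. This is nonzero with probability at
most $C\eta$, as in Step~3 above. Inside the ball $S_0$ for $k=1$, its absolute
value is at least $c\eta$ on a slab of probability at least $c\eta$.

Take $\eta=c'/n$ with $c'$ small. With probability at least $3/4$, no training
prediction changes. If $\mathcal E$ also holds, the new network is a global
minimizer. \qed

\subsection{Proof of Corollary \ref{cor:wd}}
By the AM--GM inequality and Theorem~\ref{thm:main}(a), every interpolating
network satisfies
\[
\sum_l\|\W_l\|_F^2\ge L\Big(\prod_l\|\W_l\|_F\Big)^{2/L}
\ge L\pn\theta^{2/L}\ge L|\alpha_1|^{2/L}.
\]
The teacher attains this value once its layers are rescaled to equal norms. So
every minimizer attains equality throughout. Apply Lemma~\ref{lem:reduce} to the
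whole network. By Theorem~\ref{thm:main}(b), $g=\alpha_1\bb_1^T\relu\z$. One of
the functions $\relu g$ and $-\relu{-g}$ equals $f^*$. The other vanishes wherever
$f^*\ne0$, so it does not fit the certificate samples, whose labels are nonzero
by Lemma~\ref{lem:on}. \qed

\subsection{Proof of Proposition \ref{prop:noise}}
Let $\mathbf r=f_\theta(\X)-\y$, $R=\mathcal R(\theta)$ and $R^*=\pn{\theta^*}$.
Comparing with the teacher and using \eqref{eq:chain}, we obtain
\[
\tfrac12\|\mathbf r\|^2+\beta(R-R^*)\le\e^T\mathbf r\le\Lambda(R+R^*).
\]
Since $\beta>2\Lambda$, this gives $R\le3R^*$. By \eqref{eq:chain},
\eqref{eq:weak} and Proposition~\ref{prop:cert},
\[
c\sum_p\|\q_p\|\Delta(\q_p)^2\le R-R^*-\vv^T\mathbf r
\le\frac{4R^*\Lambda}\beta-\frac{\|\mathbf r\|^2}{2\beta}+\|\vv\|\|\mathbf r\|
\le\frac{4R^*\Lambda}\beta+\frac\beta2\|\vv\|^2 .
\]
Finally, $\|\vv\|^2\le C/n$ because every entry of $\vv$ is at most $C/n$ in
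absolute value. \qed

\subsection{Proof of Proposition \ref{prop:lower}}
(a) Almost surely, $\uu_1$ is not in the row space of $\X$. Projecting it onto
that space preserves all training predictions and strictly decreases the path
norm. The scaling described before Theorem~\ref{thm:three} turns the result into
a feasible point of \eqref{eq:primal} with smaller objective.

(b) Write $f^*=\relu g$ with $g=\sum_{j\le2k}\relu{z_j}-\sum_{j>2k}\relu{z_j}$,
and let $z_{ij}=\uu_j^T\x_i$. The teacher has objective $N$. Consider three
conditions:
\begin{itemize}
\item $g(\x_i)>0$ for all $i$;
\item for each $i$, some $j>2k$ has $z_{ij}>0$;
\item for all $i\ne l$, some $j\le2k$ has $z_{ij}<0<z_{lj}$.
\end{itemize}
The function $g$ is $\sqrt{3k}$-Lipschitz and has mean $k/\sqrt{2\pi}$. By
Gaussian concentration and a union bound, the conditions fail with probability at
most
\[
ne^{-k/(12\pi)}+n2^{-k}+n^2(3/4)^{2k}\le3e^{-N/300}.
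\]
Suppose that they hold, and define
\[
g_i=A\sum_{j\le2k:\,z_{ij}<0}\relu{z_j}-\sum_{j>2k}\relu{z_j}.
\]
Then $g_i(\x_i)<0$, and for large $A$ we have $g_i(\x_l)>0$ for all $l\ne i$. Let
$\gamma_i=\delta\,g(\x_i)/|g_i(\x_i)|$ with $\delta>0$, and consider
\[
f=\sum_{i=1}^n\relu{\gamma_ig_i}
+\Big((1-\delta)g-\sum_{i=1}^n\gamma_ig_i\Big)_+ .
\]
For small $\delta$, the last preactivation is positive at every sample, and its
coefficients have the same signs as those of $g$. Therefore
\[
f(\x_l)=(1-\delta)g(\x_l)+\gamma_l|g_l(\x_l)|=y_l\qquad\forall l\in[n].
\]
The coefficients of each feature have a common sign across the $n+1$
sub-networks, so the path norm is $(1-\delta)N$. Rescaling as in (a) gives a
feasible point with objective $(1-\delta)N<N$. \qed

\end{document}
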